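# The Sample Complexity of Replicable CDF Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Dvoretzky–Kiefer–Wolfowitz inequality says that a whole distribution function can be estimated to uniform error $\varepsilon$ from as few samples, up to a constant, as one of its values. We ask whether this remains true when two analysts with independent samples and a shared seed must return the same estimate with probability $1-\rho$. It does not. One value needs $\Theta(1/(\varepsilon^2\rho^2))$ samples, whereas a distribution function in fixed dimension $d$ needs
$$\Theta\big(\log^{2d+1}(1/\varepsilon)\,/\,(\varepsilon^2\rho^2)\big).$$
This rate holds for bounded densities on the cube. It also holds for arbitrary distributions on $[N]^d$, for every $N$ between $1/\varepsilon$ and a tower of height $\log^{\Omega(1)}(1/\varepsilon)$. Larger domains add a term $(\log^*N)^{\Theta(1)}/(\varepsilon^2\rho^2)$. The lower bound combines a limit on how often a replicable output can change with a deterministic lemma about the multiscale coefficients of bounded functions.

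## 1 Introduction

An estimated distribution function is often published once and then used by others. A laboratory releases a reference chart, a testing agency releases a percentile table, and a model provider releases a map from scores to $p$-values. An auditor with fresh data would like to regenerate the published object exactly. The empirical distribution function does not allow this, although it has uniform error $\varepsilon$ after $O(d/\varepsilon^2)$ samples [DKW56, Tal94].

Replicability [ILPS22] formalizes the auditor's requirement: two runs on independent samples, with a common seed, should coincide except with probability $\rho$. Estimating one probability in this way takes $\Theta(1/(\varepsilon^2\rho^2))$ samples. For a whole distribution function, private algorithms for threshold queries [BNSV15] and the conversion of [BGH+23] give the same rate up to polylogarithmic factors and a dependence on $\log^*N$. We know of no earlier lower bound, as a function of $\varepsilon$, that exceeds the cost of one probability. It was therefore open whether the Dvoretzky–Kiefer–Wolfowitz phenomenon survives under replicability.

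**Questions.** Is uniformity over thresholds free for a replicable estimator? If it is not, what is its exact price in each dimension? How does the size of the domain enter?

**Answers.** Let $n_d(N,\varepsilon,\rho)$ be the least sample size of a $\rho$-replicable estimator that has uniform error at most $\varepsilon$, with probability $0.99$, for every distribution on $[N]^d$.

**Theorem 1 (Sample complexity).** *There are an absolute constant $C$ and constants $c_d,C_d>0$ such that, for all $N\ge2$ and $\varepsilon,\rho\in(0,1/16]$, with $M=\min\{N,1/\varepsilon\}$,*
$$c_d\,\frac{\log^{2d+1}M+\log^*N}{\varepsilon^2\rho^2}\;\le\; n_d(N,\varepsilon,\rho)\;\le\; C_d\,\frac{\log^{2d+1}M+(\log^*N)^{C}}{\varepsilon^2\rho^2}.$$
*In particular, the two sides have the same order whenever $\log^*N\le\log^{1/C}(1/\varepsilon)$.* (Proof: Appendix C.)

**Where the exponent comes from.** Suppose there are $L$ scales per axis, and hence $L^d$ shapes of boxes. Adding noise of size $\sigma$ to every box hides the sampling error once $n\gtrsim L^d/(\sigma^2\rho^2)$. The accumulated noise is $\sigma L^{d/2}$ at a typical point and $\sigma L^{(d+1)/2}$ at the worst point. Setting the latter equal to $\varepsilon$ gives $L^{2d+1}$. The main task is to show that no estimator can avoid the loss at the worst point.

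**Contributions.** **(C1)** A lower bound with exponent $2d+1$, valid even for densities between $1/2$ and $3/2$ (Theorem 3). **(C2)** A matching estimator, including a replicable reduction of large domains (Theorem 2). **(C3)** A lower bound in which $\log^*N$ multiplies $1/(\varepsilon^2\rho^2)$ (Theorem 4). **(C4)** A separation by a factor $\Theta(\log^3(1/\varepsilon))$ between one replicable quantile and all of them (Corollary 2).

## 2 Related work

**Replicability.** Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] proved the lower bound for one coin. Papamichalis, Ruane and Papamichalis [PRP26] prove matching rates for one replicable quantile under a local density condition. Their lower bound fixes the seed, bounds the derivative of an output probability by Cauchy–Schwarz, and integrates the replicability constraint over the hard family. Lemma 2 is a multiparameter form of that argument. Hopkins et al. [HIK+24] relate replicable mean estimation to the surface area of tilings, and Lemma 2 can also be read as a surface-area bound. Obtaining replicability from correlated sampling is standard [GKM21, BGH+23, KKMV23]. Efficient composition of many replicable tasks is studied in [BBE+26].

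**Private range queries.** Noise on dyadic intervals is the binary tree mechanism [DNPR10, CSS11]. Bun, Nissim, Stemmer and Vadhan [BNSV15] reduce threshold release to interior points. Theorem 4 adapts their hidden-prefix construction. Bairaktari and Larsen [BL26] show that error $\log^{3/2}N$ is optimal for approximately private continual counting. The first step of Lemma 3 uses their idea of telescoping extremes of the error over nested blocks. The second step uses Haar orthogonality, as in Roth's discrepancy bound [Rot54].

Private lower bounds do not yield Theorem 1 through the reduction from replicability to privacy [GKM21]. That reduction roughly preserves sample size, and privacy adds only about $1/\varepsilon$ samples to this problem.

## 3 Preliminaries: distribution functions and canonical outputs

**Notation.** The distribution function (CDF) of $P$ is $F(x)=P(X\le x)$, with the coordinatewise order. Logarithms are in base two unless indicated. We write $\mathrm{clip}_{[a,b]}$ for projection onto $[a,b]$. Constants $C_d$ may change between occurrences.

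**Replicability.** An algorithm $\mathcal A$ is $\rho$-replicable at $P$ if $\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$, where $S,S'\sim P^n$ and the seed $r$ are independent. It is $\rho$-replicable if this holds at every distribution under consideration. Our lower bounds also allow private coins. Given $P$ and $r$, call an output *canonical* if its probability is at least $3/4$. There is at most one such output.

**Lemma 1 (Canonical outputs).** *Let $\mathcal A$ be $\rho$-replicable at $P$. With probability at least $1-4\rho$ over the seed, a canonical output exists. If the output lies in a set $G$ with probability at least $1-\delta$, then with probability at least $1-4\rho-4\delta/3$ a canonical output exists and lies in $G$.* (Proof: Appendix A.)

**Cited results.** The lower bounds are self-contained. The upper bound uses the Efron–Stein inequality and three published facts.

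- **(F1) Correlated sampling** [KT02, Hol09, AS19]. Given a $\sigma$-finite measure, one seed can be used to draw an exact sample from every density with respect to it. The samples from $p$ and $q$ differ with probability at most $2d_{\rm TV}(p,q)$.
- **(F2) Uniform convergence** [Tal94]. With $O(d/\varepsilon^2)$ samples, the empirical CDF is uniformly within $\varepsilon/8$ of $F$ with probability $0.999$.
- **(F3) Interior points.** There is a $0.01$-replicable algorithm $\mathrm{IP}$ that uses $s=s(N)=O((\log^*N)^{O(1)})$ samples from any distribution on $[N]$. With probability $0.99$ it returns a point between the extremes of the support. This follows by applying the conversion of [BGH+23] to the private algorithm of [KLM+20] or [CLN+23].

## 4 Replicability limits how often the output can change

Let $(P_\theta)$ be a smooth family of distributions on a finite set, indexed by a closed box with side lengths $a_i$. Assume that all probabilities are positive in the interior of the box. Assume also that the Fisher information matrix of one sample is at most $\mathrm{diag}(w_i)$ there, in the semidefinite order.

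Draw a seed and a uniform $\theta$. Let $K_i$ be the number of distinct canonical outputs that occur as $\theta_i$ runs over its whole range, with the seed and the other coordinates fixed. Put $\nu_i=\mathbb E(K_i-1)_+$.

**Lemma 2 (Change budget).** *If an $n$-sample algorithm is $\rho$-replicable at every $P_\theta$, then*
$$\sum_i\frac{\nu_i^2}{a_i^2w_i}\le64\,n\rho^2.$$
(Proof: Appendix A.)

The budget is shared by all directions, and it does not depend on the number of possible outputs. A lower bound therefore needs many orthogonal directions, each of which forces the output to change over a short distance.

## 5 A replicable estimator with a shared seed

The estimator first agrees on a small grid and then on noisy masses of dyadic boxes. Put $\eta=\varepsilon/(24d)$, $w=\lceil\eta n\rceil$ and $m=\lceil\log_{10}(1000d/\eta)\rceil$.

> **Algorithm 1.** *Shared:* independent seeds $r_1,\dots,r_m$ for $\mathrm{IP}$, and two seeds for correlated sampling. *Data:* two batches of $n$ points.
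>
> **(1) Score candidate grid points.** If $N\le1/\varepsilon$, use the grid $[N]$ on every axis and go to (3). Otherwise, on each axis, sort the first batch as $x_1\le\dots\le x_n$. Let $W_i$ be the empirical distribution of the window $x_i,\dots,x_{i+w-1}$. For $j\le m$ and $z\in[N]$, set
> $$q_j(z)=\frac1w\sum_{i=1}^{n-w+1}\ \Pr_{S\sim W_i^s}[\mathrm{IP}(S;r_j)=z].$$
>
> **(2) Select the grid.** Consider independent bits, one for each axis, $j$ and $z$, with means $\sin^2\vartheta_j(z)$, where $\vartheta_j(z)=\frac\pi2\,\mathrm{clip}_{[0,1]}(16s\,q_j(z)-1)$. Draw the whole bit vector by one correlated sample. Put $z$ in the grid of an axis if one of its bits is $1$.
>
> **(3) Perturb dyadic masses.** On each axis, grid points $g_1<g_2<\cdots$ define cells $(g_{t-1},g_t]$, with $g_0=0$. Pad with empty cells to $2^\ell$ cells per axis. Let $v$ list the empirical masses, in the second batch, of all products of dyadic blocks of cells. Draw $\widetilde v\sim\mathcal N(v,\sigma^2\mathrm{Id})$ by correlated sampling.
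>
> **(4) Report.** Round $x$ down to the grid, or to $0$, in each coordinate. Let $\widehat F(x)$ be the sum of $\widetilde v$ over the standard dyadic decomposition of the resulting orthant.

The values of $\ell$ and $\sigma$ are given in Appendix B.

**Theorem 2 (Upper bound).** *Algorithm 1 is $\rho$-replicable, and satisfies $\|\widehat F-F\|_\infty\le\varepsilon$ with probability $0.99$, whenever*
$$n\ge C_d\,\frac{\log^{2d+1}M+s^4\log M}{\varepsilon^2\rho^2}.$$
(Proof: Appendix B.)

The sum over all windows in step (1) keeps the grid cheap. Deleting one observation shifts many ranks, but it changes the entire score vector by only $O(s/w)$ in $\ell_1$.

## 6 Lower bounds: accuracy and domain size

**Theorem 3 (The price of uniformity).** *Let $\rho\le1/16$, and let $L\ge1$ be an integer with $8^L\le N$ and $4^{d+6}\,8^{Ld}\,\varepsilon\le1$. Then*
$$n_d(N,\varepsilon,\rho)\ge2^{-8d-31}\,\frac{L^{2d+1}}{\varepsilon^2\rho^2}.$$
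(Proof: Appendix C.)

The hard distributions perturb the uniform CDF on $[0,1]^d$ at all scales. For an interval $I$, let $\tau_I$ be the tent function that vanishes outside $I$ and equals $1$ at its midpoint. Let $I^-,I^+$ be the left and right halves of $I$, and put
$$h_I=\mathbf 1_{I^-}-\mathbf 1_{I^+},\qquad\psi_I=\tau_{I^-}-\tau_{I^+}.$$
Let $\mathcal I$ consist of the $8$-adic intervals of $[0,1]$ with lengths $1,8^{-1},\dots,8^{-(L-1)}$. Write a box $R\in\mathcal I^d$ as $I\times B$, where $B=J_2\times\dots\times J_d$. Define
$$h_B=\bigotimes_kh_{J_k},\qquad\psi_B=\bigotimes_k\psi_{J_k},\qquad\Psi_R(x,y)=\tau_I(x)\,\psi_B(y).$$
When $d=1$, $B$ is a single point of measure one and $h_B=\psi_B=1$. Since $\sum_R|R|=L^d$, we may define a *random box* by $\Pr[R]=|R|/L^d$.

**Lemma 3 (Pinning).** *Let $b=4^{d+5}\varepsilon L^{-(d+1)/2}$. There are Borel sets $\mathcal Q_R$ of continuous functions on $[0,1]^d$ with the following properties.*

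*(i) If $\|Z\|_\infty\le\varepsilon$, then $Z\in\mathcal Q_R$ with probability at least $1/2$ over a random box.*

*(ii) If $Z$ and $Z+t\Psi_R$ both lie in $\mathcal Q_R$, then $|t|\le b$.* (Proof: Appendix C.)

We apply the lemma to the error of a canonical output. Along direction $\Psi_R$, one output can keep its error in $\mathcal Q_R$ only over a distance $b$. By (i) the error is often in $\mathcal Q_R$, so the output must change often, and Lemma 2 charges for each change. Orthogonality alone gives $L^{-d/2}$ in place of $L^{-(d+1)/2}$. The extra factor comes from taking maxima along the first axis before using orthogonality along the others.

**Theorem 4 (The price of a large domain).** *There is an absolute constant $c>0$ such that, for $\varepsilon,\rho\le1/16$ and $N\ge\varepsilon^{-2}$,*
$$n_d(N,\varepsilon,\rho)\ge c\,\frac{\log^*N}{\varepsilon^2\rho^2}.$$
(Proof: Appendix C.)

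The proof hides order $\log^*N$ coins in each of order $1/\varepsilon$ blocks. An accurate CDF yields an interior point of each block, and that point encodes a guess for each of the block's coins.

## 7 Continuous data: all quantiles at once

**Corollary 1 (Bounded densities).** *Let $\varepsilon,\rho\le1/16$. Over densities on $[0,1]^d$ with values in $[1/2,2]$, replicable CDF estimation has sample complexity $\Theta_d(\log^{2d+1}(1/\varepsilon)/(\varepsilon^2\rho^2))$. The upper bound needs only the upper bound on the density.* (Proof: Appendix D.)

**Corollary 2 (Simultaneous quantiles).** *In the same setting with $d=1$, consider returning thresholds $(t_\alpha)_{0<\alpha<1}$ such that $\sup_\alpha|F(t_\alpha)-\alpha|\le\varepsilon$ with probability $0.99$. Doing so $\rho$-replicably has sample complexity $\Theta(\log^3(1/\varepsilon)/(\varepsilon^2\rho^2))$.* (Proof: Appendix D.)

For one fixed level, $O(1/(\varepsilon^2\rho^2))$ samples suffice on this class [PRP26]. A replicable table that serves every level therefore costs a factor $\Theta(\log^3(1/\varepsilon))$ more.

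## 8 Discussion, limitations, and future work

Uniformity over thresholds is not free under replicability, and its price in fixed dimension is now known up to a constant. The same rates hold for estimating the masses of all axis-parallel boxes, since each box is a signed sum of $2^d$ orthants.

Three matters remain outside this paper. First, Theorem 1 does not determine the power of $\log^*N$, which matters only on domains of tower size. Second, Algorithm 1 uses correlated sampling in high dimension, and we do not claim polynomial running time. Third, we fix the confidence at $0.99$ and do not match the dependence of the constants on $d$.

# Appendix

## A Proofs for Sections 3 and 4

### Proof of Lemma 1

Fix the seed, and let $p_o$ be the probability of output $o$. Two runs agree with probability $\sum_op_o^2\le\max_op_o$. A seed without a canonical output thus has disagreement probability above $1/4$, so such seeds have mass at most $4\rho$. A seed whose canonical output lies outside $G$ has failure probability at least $3/4$, so such seeds have mass at most $4\delta/3$. ∎

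### Proof of Lemma 2

Fix the seed. Only countably many outputs $o$ ever have positive probability, and each probability $p_o(\theta)$ is smooth. In the interior of the box, its derivative along a vector $u$ is the covariance of $\mathbf 1\{\mathcal A=o\}$ with the score of the sample along $u$. The indicator has variance at most $1/4$, and the score has variance at most $n\sum_iw_iu_i^2$. Cauchy–Schwarz with $u_i=\partial_ip_o/w_i$ gives
$$\sum_i(\partial_ip_o)^2/w_i\le n/4.$$

Define
$$D_i=\sum_o|\partial_ip_o|\;\mathbf 1\{1/2<p_o<3/4\}.$$
At most one output contributes at any $\theta$, and if one does, there is no canonical output. Hence
$$\Big(\sum_iD_i^2/w_i\Big)^{1/2}\le\frac{\sqrt n}2\;\mathbf 1\{\text{no canonical output}\}.$$
Average over the seed and $\theta$. Convexity of the norm and Lemma 1 give
$$\Big(\sum_i(\mathbb ED_i)^2/w_i\Big)^{1/2}\le2\rho\sqrt n.\tag{1}$$

Now consider a segment in direction $i$ with $K_i\ge2$. Each of its canonical outputs has probability at least $3/4$ at one point and at most $1/4$ at another. That probability crosses $(1/2,3/4)$, contributing at least $1/4$ to $\int D_i\,d\theta_i$. So every segment satisfies $(K_i-1)_+\le4\int D_i\,d\theta_i$, and therefore $\nu_i\le4a_i\,\mathbb ED_i$. Substitute this in (1). ∎

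## B Proof of Theorem 2

Steps B.1 and B.2 concern the case $N>1/\varepsilon$. We may assume $\eta n\ge1$, so that $w\le2\eta n$.

**B.1: The grid replicates.** Fix an axis and a seed $r_j$, and delete the observation of rank $p$. Match window $i$ of the shorter list to the old window $i$ if $i<p$, and to the old window $i+1$ otherwise. One old window is unmatched. At most $w$ matched pairs differ, each in one element. For such a pair, the output laws of $\mathrm{IP}$ are within $s/w$ in total variation. The deletion therefore changes $q_j$ by at most $(2s+1)/w\le3s/w$ in $\ell_1$, and hence in $\ell_2$.

The Efron–Stein inequality, applied to each coordinate, gives
$$\sum_z\operatorname{Var}q_j(z)\le n(3s/w)^2\le9s^2/(\eta^2n).$$
The map from $q$ to $\vartheta$ is $8\pi s$-Lipschitz. So the full angle vectors of two analysts satisfy
$$\mathbb E\|\vartheta-\vartheta'\|_2^2\le(8\pi s)^2\cdot dm\cdot18s^2/(\eta^2n).$$
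The two product laws in step (2) have Hellinger affinity $\prod\cos(\vartheta-\vartheta')$. Their total variation distance is thus at most
$$\Big(1-\prod\cos^2(\vartheta-\vartheta')\Big)^{1/2}\le\|\vartheta-\vartheta'\|_2.$$
By (F1), the grids differ with probability at most $\rho/2$ once $n\ge C_ds^4\log(1/\varepsilon)/(\varepsilon^2\rho^2)$.

**B.2: The grid is small and fine.** We have $\sum_zq_j(z)\le1/\eta$, and a bit can equal $1$ only if $q_j(z)>1/(16s)$. Each axis therefore has at most $16sm/\eta$ grid points.

Condition on the first batch. Call $W_i$ a reference window if $i\equiv1\pmod w$ and $i\le n-2w+1$. There are at most $1/\eta$ of these per axis. By (F3) and Lemma 1, each seed gives $W_i$ a canonical output $z\in[x_i,x_{i+w-1}]$ with probability at least $0.9$. By the choice of $m$, with probability $0.999$ every reference window on every axis has such a seed $r_j$.

For integers $0\le t\le w/(4s)$ we have $d_{\rm TV}(W_i^s,W_{i+t}^s)\le st/w\le1/4$. Each of these windows returns $z$ with probability at least $1/2$ under $r_j$. Hence $q_j(z)\ge1/(8s)$, and $z$ is selected with certainty.

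Any $3w$ consecutive observations contain a reference window. An interval without a grid point thus has empirical mass at most $3w/n\le6\eta$. Write $\underline x$ for $x$ rounded down as in step (4). The empirical CDF differs between $x$ and $\underline x$ by at most $6d\eta=\varepsilon/4$. By (F2), with probability at least $0.998$,
$$0\le F(x)-F(\underline x)\le\varepsilon/2\quad\text{for all }x.\tag{2}$$
When $N\le1/\varepsilon$, (2) holds trivially.

**B.3: The noisy masses.** Let $\ell=\lceil\log N\rceil$ if $N\le1/\varepsilon$, and $\ell=\lceil\log(16sm/\eta)\rceil$ otherwise. Set
$$\sigma=\frac{\varepsilon}{4(\ell+1)^{d/2}\sqrt{2\ln(2000\cdot2^{\ell d})}}.$$
Each of the $2^{\ell d}$ grid orthants is a disjoint union of at most $(\ell+1)^d$ dyadic boxes. By the Gaussian tail bound and a union bound, with probability $0.999$ every orthant has noise at most $\varepsilon/4$. Combine this with (2), and with (F2) for the second batch. With probability at least $0.996$, the uniform error is at most $\varepsilon/4+\varepsilon/2+\varepsilon/8<\varepsilon$.

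For replication, condition on the two analysts having a given common grid. Their second batches are independent of it. Every point lies in at most $(\ell+1)^d$ boxes, so
$$\mathbb E\|v-v'\|_2^2\le\frac2n\sum_{\text{boxes}}P(\text{box})\le\frac{2(\ell+1)^d}n.$$
The two Gaussians are within $\|v-v'\|_2/(2\sigma)$ in total variation. By (F1), their samples differ with probability at most $\rho/2$ once $n\ge C_d(\ell+1)^{2d+1}/(\varepsilon^2\rho^2)$. Finally, $\ell+1\le C_d(\log M+\log s)$ and $\log^{2d+1}s\le C_ds^4$. ∎

## C Proofs for Section 6 and of Theorem 1

### Proof of Lemma 3

**C.1: Maxima along the first axis.** For a closed interval $I$, put $m_I(y)=\max_{x\in I}Z(x,y)$. Let $I_1,\dots,I_8$ be the eighths of $I\in\mathcal I$ from left to right, and define
$$T_I(y)=m_{I_4}(y)-m_{I_1}(y).$$
Every difference $m_I-m_{I_k}$ is nonnegative, so $|T_I|\le\sum_k(m_I-m_{I_k})$. Equivalently,
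$$|I|\,|T_I|\le8\Big(|I|\,m_I-\sum_k|I_k|\,m_{I_k}\Big).$$
The right side telescopes over $\mathcal I$. If $\|Z\|_\infty\le\varepsilon$, then for every $y$,
$$\sum_{I\in\mathcal I}|I|\,|T_I(y)|\le16\varepsilon.\tag{3}$$

**C.2: The sets.** Put $\lambda=2^{d+7}\varepsilon/L$ and $\overline T_I=\mathrm{clip}_{[-\lambda,\lambda]}T_I$. For $R=I\times B$, let
$$G_R=\frac1{|B|}\int_B\overline T_I\,h_B.$$
Define $\mathcal Q_R$ to be the set of $Z$ that satisfy both of the following conditions.

- (a) $|T_I(y)|>\lambda$ on at most a $2^{-d-1}$ fraction of $B$.
- (b) $|G_R|\le2\lambda L^{-(d-1)/2}$.

**C.3: Property (i).** For a random box, $I$ and $B$ are independent, and a uniform point $y$ of $B$ is uniform on $[0,1]^{d-1}$. By (3), $\mathbb E|T_I(y)|\le16\varepsilon/L$, so $\Pr[|T_I(y)|>\lambda]\le2^{-d-3}$. By Markov's inequality, (a) fails with probability at most $1/4$.

The functions $h_B$ are orthogonal, with $\|h_B\|_2^2=|B|$. For each $I$, Bessel's inequality gives
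$$\sum_B|B|\,G_{I\times B}^2\le\|\overline T_I\|_2^2\le\lambda^2.$$
Hence $\mathbb EG_R^2\le\lambda^2L^{-(d-1)}$, and (b) fails with probability at most $1/4$.

**C.4: Property (ii).** By symmetry assume $t>0$. Primes refer to $Z'=Z+t\Psi_R$. The tent $\tau_I$ takes values in $[3/4,1]$ on $I_4$ and in $[0,1/4]$ on $I_1$. Therefore, whatever the sign of $\psi_B(y)$,
$$T_I'(y)-T_I(y)=t\,\psi_B(y)\,\kappa(y)\quad\text{for some }\kappa(y)\in[1/2,1].$$
We have $\psi_Bh_B=|\psi_B|$, and clipping is monotone. So $(\overline T_I'-\overline T_I)h_B$ is nonnegative throughout $B$. It is at least $t|\psi_B|/2$ wherever neither value is clipped, which by (a) excludes at most a $2^{-d}$ fraction of $B$.

The function $|\psi_B|$ is at most $1$ and has average $2^{1-d}$ on $B$. Thus
$$G_R'-G_R\ge\frac t2\,(2^{1-d}-2^{-d})=2^{-d-1}t.$$
By (b), the left side is at most $4\lambda L^{-(d-1)/2}$. Hence $t\le2^{d+3}\lambda L^{-(d-1)/2}=b$. ∎

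### Proof of Theorem 3

**C.5: The hard family.** Put $Q=8^L$ and
$$g_R=\partial_1\cdots\partial_d\Psi_R=\frac{2^{2d-1}}{|R|}\;h_I\otimes\bigotimes_{k=2}^d\big(h_{J_k^-}-h_{J_k^+}\big).$$
These functions have mean zero and are constant on the cubes of side $1/Q$. They are orthogonal, because distinct dyadic intervals have orthogonal Haar functions. Also $\|g_R\|_2^2=2^{4d-2}/|R|$.

Let $f_\theta=1+\sum_R\theta_Rg_R$, where each $\theta_R$ ranges over $[-4b,4b]$. At almost every point, the sum of $1/|R|$ over the boxes containing it is at most $(Q/7)^d$. Therefore
$$|f_\theta-1|\le4b\cdot2^{2d-1}(Q/7)^d\le\tfrac12\,4^{d+6}\varepsilon Q^d\le\tfrac12.$$
So $f_\theta$ is a density, with CDF $F_\theta=F_0+\sum_R\theta_R\Psi_R$. Its Fisher information satisfies
$$\int\frac{(\sum_Ru_Rg_R)^2}{f_\theta}\le\sum_Rw_Ru_R^2,\qquad w_R=\frac{2^{4d-1}}{|R|}.$$

Identify the cubes with the points of $[Q]^d\subseteq[N]^d$. An estimate of this discrete CDF gives values at the vertices of the cubes, where we use zero on the lower faces of $[0,1]^d$. Extend it by multilinear interpolation. Since $F_\theta$ is multilinear on every cube, this does not increase the uniform error.

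**C.6: The output must change.** Draw a seed, a uniform $\theta$ and an independent random box $R$. Let $E$ be the event that a canonical output $o$ exists and $o-F_\theta\in\mathcal Q_R$. By Lemma 1, an $\varepsilon$-accurate canonical output exists with probability at least $1/2$. Lemma 3(i) then gives $\Pr[E]\ge1/4$.

Now fix everything except $\theta_R$. By Lemma 3(ii), each of the $K_R$ canonical outputs accounts for $E$ on a set of length at most $b$. The range of $\theta_R$ has length $8b$, so
$$\frac14\le\Pr[E]\le\frac{1+\mathbb E_R\,\nu_R}8.$$
Hence $\mathbb E_R\,\nu_R\ge1$, and Jensen's inequality gives $\sum_R|R|\,\nu_R^2\ge L^d$. Lemma 2 yields
$$64n\rho^2\ge\frac{L^d}{(8b)^2\,2^{4d-1}}.$$
Substituting $b=4^{d+5}\varepsilon L^{-(d+1)/2}$ proves the theorem. ∎

### Proof of Theorem 4

It suffices to treat $d=1$, since the other coordinates can be held constant.

**C.7: One coin.** For any $N\ge2$, consider distributions on $\{1,2\}$ with $P(1)\in[\frac12-2\varepsilon,\frac12+2\varepsilon]$. The Fisher information is at most $5$, and no output is accurate at both endpoints. Lemma 1 gives $\nu\ge1-2(\frac14+\frac1{75})\ge0.4$. Lemma 2 then recovers the bound of [ILPS22]:
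$$n=\Omega(1/(\varepsilon^2\rho^2)).\tag{4}$$
We may therefore assume that $\log^*N$ exceeds a large constant.

**C.8: Encoding $k$ bits in one point.** Put $A=100k$, $N_0=1$ and $N_i=(A+2)^{N_{i-1}+1}$. Identify $[N_i]$ with the strings of length $N_{i-1}+1$ over $\{0,\dots,A+1\}$, in lexicographic order. For $i\le k$, draw a secret string $y_i$ of that length with independent uniform letters from $\{1,\dots,A\}$.

Given bits $\xi_1,\dots,\xi_k$, put $x_0=1$ and define $x_i\in[N_i]$ recursively. Its first $x_{i-1}$ letters are those of $y_i$. Its remaining letters all equal $0$ if $\xi_i=0$, and all equal $A+1$ if $\xi_i=1$. Thus $x_i<y_i$ in the first case and $x_i>y_i$ in the second.

Let $H=\lfloor1/(4\varepsilon)\rfloor\le\sqrt N$. Since $N_i\le2^{2^{N_{i-1}}}$ for $i\ge2$, we have $\log^*N_k=O(k)$. We can therefore choose $k=\Omega(\log^*N)$ with $HN_k\le N$. Place $H$ consecutive copies of $[N_k]$ in $[N]$, with independent secrets for each copy.

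To draw a sample, choose a uniform block $j\in[H]$. Draw independent bits with $\Pr[\xi_i=1]=\sin^2\theta_{j,i}$, where $\theta_{j,i}\in[0,\pi/2]$, and return the point $x_k$ of block $j$. The family of laws of $(j,\xi)$ has diagonal Fisher information, with entries $4/H$.

**C.9: Decoding.** Fix $\theta$ and a block $j$. Suppose that $\widehat F$ is $\varepsilon$-accurate. Since $1/H\ge4\varepsilon$, the least $z$ with $\widehat F(z)\ge(j-\frac12)/H$ lies between the extremes of the support in block $j$. Let $z_k$ be its position in that block, with $z_k=1$ if it does not exist or falls outside the block.

For $i=k,\dots,1$, let $z_{i-1}$ be the length of the common prefix of $z_i$ and $y_i$, clipped to $[1,N_{i-1}]$. Define the guess $\widehat\xi_{j,i}=\mathbf 1\{z_i>y_i\}$.

Let $\mu$ be the largest point in the support of $x_{i-1}$. It is determined by $\theta$ and $y_1,\dots,y_{i-1}$. The data depend on $y_i$ only through its first $\mu$ letters, and $z_i$ is computed from the estimate and $y_{i+1},\dots,y_k$. So $z_i$ matches letter $\mu+1$ of $y_i$ with probability at most $1/A$. With probability at least $0.98$, the estimate is accurate and no such match occurs at any level of this block.

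On that event, every $z_i$ lies between the extremes of the support of $x_i$. To see this, argue downward from $i=k$. All support points of $x_i$ share with $y_i$ a prefix whose length is the smallest support point of $x_{i-1}$, and so does any string between them. The absence of a match bounds the common prefix above by $\mu$. Consequently, on this event, $\widehat\xi_{j,i}=0$ if $\theta_{j,i}=0$, and $\widehat\xi_{j,i}=1$ if $\theta_{j,i}=\pi/2$.

**C.10: Applying the change budget.** Regard the secrets as part of the seed. Encoding, estimating and decoding then form a $\rho$-replicable algorithm that maps samples of $(j,\xi)$ to the array $\widehat\xi$. Apply Lemma 1 at both ends of any segment in direction $(j,i)$. The two ends have different canonical outputs with probability at least $1-2(\frac14+\frac43\cdot0.02)\ge0.4$. Lemma 2 gives
$$64n\rho^2\ge Hk\cdot\frac{0.16}{(\pi/2)^2\,(4/H)}=\Omega\Big(\frac{\log^*N}{\varepsilon^2}\Big).\qquad∎$$

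### Proof of Theorem 1

The upper bound follows from Theorem 2, (F3) and the inequality $s^4\log M\le s^6+\log^3M$.

For the lower bound, take the largest $L$ allowed by Theorem 3. If one exists, then $\log M=O(dL)$. If none exists, then $M=O_d(1)$ and (4) applies. In both cases $n_d=\Omega_d(\log^{2d+1}M/(\varepsilon^2\rho^2))$. If $N<\varepsilon^{-2}$, then $\log^*N=O(\log M)$ and nothing more is needed. Otherwise Theorem 4 supplies the second term. ∎

## D Proofs for Section 7

### Proof of Corollary 1

A fixed grid with spacing at most $\varepsilon/(4d)$ satisfies (2). Step B.3 then gives the upper bound, with $\ell=O_d(\log(1/\varepsilon))$.

The densities in C.5 lie in $[1/2,3/2]$. So do those obtained from C.7 by spreading the two atoms over the two halves of the cube. In both families, the position of an observation inside its cell can be simulated with private coins. Hence both lower-bound proofs apply, with no constraint from $N$. ∎

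### Proof of Corollary 2

Given accurate thresholds, put $\widehat F(x)=\sup\{\alpha:t_\alpha\le x\}$, with $\sup\varnothing=0$. If $t_\alpha\le x$, then $\alpha\le F(x)+\varepsilon$. If $\alpha<F(x)-\varepsilon$, then $t_\alpha<x$. Thus $\|\widehat F-F\|_\infty\le\varepsilon$.

Conversely, given an $\varepsilon$-accurate $\widehat F$, put $t_\alpha=\inf\{x\in[0,1]:\widehat F(x)\ge\alpha\}$, with $\inf\varnothing=1$. Continuity of $F$ gives $|F(t_\alpha)-\alpha|\le\varepsilon$. Both maps are deterministic, so they preserve replicability, and Corollary 1 applies. ∎
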